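\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Xb}{\bar{\mathcal{X}}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Query}{\mathrm{Query}}
\newcommand{\Descend}{\mathrm{Descend}}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{A Multilevel Distributed Algorithm for AC OPF\\ with $\Oh(\epsilon^{-3/2})$ Iteration Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how many regional subproblems must be solved to reach an $\epsilon$-stationary point of the AC optimal power flow (OPF) problem. The two-level ADMM of Sun and Sun takes $\Oh(\epsilon^{-4})$ iterations, or $\Oh(\epsilon^{-3})$ when its multipliers stay bounded. With the same subproblems and the same weak requirement on their solver, we reduce these bounds to $\Oh(\epsilon^{-3/2})$ and $\Oh(\epsilon^{-1})$ on every fixed network with polynomial costs. No constraint qualification or genericity is assumed. The results hold for semialgebraic problems of any fixed size, and we prove that both exponents are optimal in this class. A simpler variant, which coordinates the regions by ellipsoid updates, has exponents $2$ and $4/3$ up to a logarithmic factor. The constants in our bounds may grow rapidly with the size of the network.
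\end{abstract}

\begin{IEEEkeywords}
Distributed optimization, optimal power flow, iteration complexity, semialgebraic geometry.
\end{IEEEkeywords}

\section{Introduction}
AC optimal power flow (OPF) selects the cheapest dispatch compatible with the physics and the operating limits of a grid. When several operators share the grid, each can solve its own regional problem while the boundary voltages are reconciled iteratively. The regional problems are nonconvex, so a solver can be asked for little more than a stationary point that is no worse than its warm start. They are also expensive, which makes the number of regional solves a natural measure of efficiency.

In this paper, we show that $\Oh(\epsilon^{-3/2})$ such solves per region suffice on any fixed network. We also show that this order cannot be improved for general semialgebraic regions.

\subsection{Literature Review}
The alternating direction method of multipliers (ADMM) was applied to AC OPF in \cite{erseghe,mhanna}, and the second-order method ALADIN in \cite{aladin}. The work closest to ours is the two-level ADMM of Sun and Sun \cite{ss,ss2}. Starting from an essentially feasible point, it reaches an $\epsilon$-stationary point in $\Oh(\epsilon^{-4})$ iterations, and in $\Oh(\epsilon^{-3})$ if its multipliers are bounded \cite[Thm.~2]{ss}. We adopt their formulation, stationarity measure and model of the regional solver.

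Later methods for nonconvex regional constraints have the same worst-case exponent. The Jacobi scheme of Subramanyam et al.\ \cite{jacobi} takes $\Oh(\epsilon^{-4})$ iterations. So does dual descent ADMM \cite{dd}, which improves to $\Oh(\epsilon^{-3})$ or $\Oh(\epsilon^{-2})$ under further conditions. The recent interior-point ADMM of Pan \cite{pan} uses cheaper local steps. From a strictly feasible point it attains $\Oh(\epsilon^{-3})$, either for a weakened KKT condition or under a uniform constraint qualification.

A separate literature exploits fixed dimension \cite{bm} or semialgebraic structure \cite{kurdyka,josz,cs} in first-order methods. Those methods evaluate a single function. A regional solver may return different stationary points for the same subproblem, so its answers are not the values and gradients of any one function.

We borrow several ideas. Measuring near-critical values along semialgebraic curves is a technique from Sard-type theorems \cite{yomdin,kurdyka,ioffe}. The cutting-plane search for a descent direction is due to Davis et al.\ \cite{davis}. Our distance penalties come from Ekeland's principle \cite{ekeland}, and their nesting resembles recursive regularization \cite{az}. Bounding interpolation failures by a dimension count is a standard argument in online learning.

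\subsection{Contribution}
We propose a multilevel algorithm with two versions. Version A lowers the two bounds of \cite{ss} to $\Oh(\epsilon^{-3/2})$ and $\Oh(\epsilon^{-1})$. It rests on the observation that a warm-started solver cannot jump upward across a gap between stationary values if its subproblem changes slowly enough. Version B is much simpler to implement and takes $\Oh(\epsilon^{-2}\log\epsilon^{-1})$ and $\Oh(\epsilon^{-4/3}\log\epsilon^{-1})$ iterations. Both versions accept an infeasible start, in which case they may return a certificate of local infeasibility instead. Finally, we prove lower bounds that match both exponents of version A.

Our one additional hypothesis is that the data are semialgebraic. This holds for AC OPF with linear, quadratic or other polynomial costs.

\subsection{Notation and Organization}
The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The general normal cone of a closed set $S$ is $N_S$ \cite[Def.~6.3]{rw}. Section~\ref{sec:back} gives the background. Section~\ref{sec:alg} presents a reformulation, a hard example and the algorithm. Section~\ref{sec:conv} states the results, and Section~\ref{sec:concl} concludes. Proofs are in the Appendix.

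\section{Background}\label{sec:back}
\subsection{AC OPF Formulation}
Let $Y$ be the admittance matrix, and let $V_i$, $S_i^g$ and $S_i^d$ be the complex voltage, generation and load at bus $i$. AC OPF minimizes the generation cost subject to
\[
S_i^g-S_i^d=V_i\sum_j\overline{Y_{ij}V_j}
\]
and to limits on generation, voltage magnitudes and apparent line flows. In rectangular coordinates all constraints are polynomial.

Partition the buses into $R$ regions. Agent $r$ holds a vector $x^r\in\X_r$ consisting of its own variables and copies of the adjacent voltages, where $\X_r$ is defined by the regional constraints. A vector $\bar x$ in a box $\Xb$ holds a reference copy of each boundary voltage. As in \cite{ss}, the problem becomes
\begin{equation}\label{prob}
\min\ c(x):=\sum_{r=1}^Rc_r(x^r)\quad\text{s.t.}\quad Ax+B\bar x=0,\quad x\in\X:=\prod_r\X_r,\quad\bar x\in\Xb .
\end{equation}
Here $Ax=(A_1x^1,\dots,A_Rx^R)\in\R^d$ with $d\ge2$. We write $z=Ax+B\bar x$ for the mismatch, and $c_{\min},c_{\max}$ for the extreme values of $c$ on $\X$.

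\begin{definition}
A triple $(x,\bar x,y)\in\X\times\Xb\times\R^d$ is \emph{$\epsilon$-stationary} if $\|z\|\le\epsilon$ and
\begin{equation}\label{dual}
\operatorname{dist}\big(0,\nabla c(x)+A^\top y+N_\X(x)\big)\le\epsilon,\qquad
\operatorname{dist}\big(0,B^\top y+N_{\Xb}(\bar x)\big)\le\epsilon .
\end{equation}
It is \emph{stationary} if this holds with $\epsilon=0$. A pair $(x,\bar x)$ is an \emph{$\epsilon$-certificate of local infeasibility} if $\|z\|>\epsilon$ and \eqref{dual} holds with $\nabla c(x)$ replaced by $0$ and $y=z/\|z\|$.
\end{definition}
Such a certificate is an approximate stationary point of $\|Ax+B\bar x\|$ on $\X\times\Xb$.

\subsection{Regional Solvers}
The subproblems in \cite{ss} minimize, over $\X_r$, a function of the form
\begin{equation}\label{sub}
F(x^r)=c_r(x^r)+\langle\xi,A_rx^r\rangle+\tfrac\mu2\|A_rx^r\|^2,\qquad\mu\ge0 .
\end{equation}
We call a solver \emph{admissible} if, given $F$ and a warm start $\hat x^r\in\X_r$, it returns $x^r\in\X_r$ with
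\begin{equation}\label{oracle}
0\in\nabla F(x^r)+N_{\X_r}(x^r),\qquad F(x^r)\le F(\hat x^r).
\end{equation}
This is Assumption 1(b) of \cite{ss}. The choice among points satisfying \eqref{oracle} is arbitrary and may depend on the whole history.

\subsection{Semialgebraic Sets}
A set is semialgebraic if it is described by a Boolean combination of finitely many polynomial inequalities. Its \emph{format} consists of the number of variables and the number and degrees of the polynomials. Throughout, $C$ denotes a constant that depends only on $d$ and the formats of $\X$, $\Xb$ and the graph of $c$. Its value may change between occurrences. A set or map has \emph{bounded format} if its format is at most $C$.

We use four known facts. For (G1)--(G3) see \cite{bpr,vdd}; uniformity follows by treating coefficients as variables. Fact (G4) is the projection formula \cite[Prop.~4]{bdls} for an indicator function.
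\begin{itemize}
\item[(G1)] A set defined from sets of bounded format by a first-order formula of bounded length has bounded format.
\item[(G2)] A set of bounded format is a disjoint union of at most $C$ cylindrical cells of bounded format. In a cell, each coordinate either equals a continuous semialgebraic function of the preceding coordinates or ranges strictly between two such functions, possibly infinite. If the set has empty interior, a nonzero polynomial of degree at most $C$ vanishes on it.
\item[(G3)] A set of bounded format in $\R\times\R^n$ has a selection of bounded format over its projection to $\R$. The domain of a univariate map of bounded format splits into at most $C$ points and open intervals, and on each interval all coordinates are $C^1$ and monotone. Hence, if the map takes values in a ball of radius $\rho$, the norm of its derivative has integral at most $C\rho$.
\item[(G4)] A closed semialgebraic set $S$ has a finite partition into semialgebraic $C^1$ manifolds such that, at each $x\in S$, the cone $N_S(x)$ is orthogonal to the manifold containing $x$.
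\end{itemize}

\section{A Penalty Reformulation and a Multilevel Algorithm}\label{sec:alg}
\subsection{A Penalty Reformulation}
Given a penalty $\beta$, introduce a target $w\in\R^d$ and define
\[
\Phi(x,\bar x,w)=c(x)+\tfrac14\|2\sqrt\beta Ax-w\|^2+\tfrac14\|2\sqrt\beta B\bar x+w\|^2 .
\]
With $g=\nabla_w\Phi=w-\sqrt\beta(Ax-B\bar x)$ and $y=\beta z$, expansion gives
\begin{gather}
\Phi=c(x)+\tfrac\beta2\|z\|^2+\tfrac12\|g\|^2,\label{split}\\
\nabla_x\Phi=\nabla c(x)+A^\top(y-\sqrt\beta g),\qquad\nabla_{\bar x}\Phi=B^\top(y+\sqrt\beta g).\label{grads}
\end{gather}
A \emph{response} is a triple $p=(x,\bar x,w)$ with $-\nabla_x\Phi\in N_\X(x)$ and $-\nabla_{\bar x}\Phi\in N_{\Xb}(\bar x)$. We write $w(p)$, $g(p)$ and $v(p)=\Phi(p)$ for its target, gradient and value.

For fixed $w$, minimizing $\Phi$ separates into subproblems \eqref{sub} with $\mu=2\beta$ and a convex problem in $\bar x$. In OPF the latter is solved by averaging and clipping. The operation $\Query(p,w')$ lets all agents run their solvers in parallel with target $w'$, warm-started at $p$, and minimizes exactly over $\bar x$. We count each query as one \emph{iteration}. By \eqref{oracle}, the resulting response $p'$ satisfies
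\begin{equation}\label{upper}
v(p')\le v(p)+\langle g(p),w'-w(p)\rangle+\tfrac12\|w'-w(p)\|^2 .
\end{equation}
The \emph{gradient step} from $p$ is $\Query(p,w(p)-g(p))$. A coordinator chooses the targets. It receives only boundary variables and objective values.

\subsection{A Slow Example for Warm-started Solvers}\label{sec:ex}
Let $0<\epsilon\le1/8$, $a=4\epsilon$ and $0<\delta\le1$. Agent 1 has variables $(s,t,\pi)$ and cost $\pi$. Its set $\X_1$ is the union of four segments, each parametrized by $s\in[0,1]$:
\[
\text{lower: }(s,0,-as),\qquad\text{upper: }(s,0,a+as),\qquad\text{sides: }(s,\pm2\epsilon,-a-\delta).
\]
Agent 2 has zero cost and $\X_2=[-1,2]\times\{0\}$. The coupling constraints are $(s,t)=\bar x$ and $x^2=\bar x$, with $\Xb=[-3,3]^2$. All variables start at zero, which is feasible.

A small penalty lets the solver escape to an infeasible side segment. With a large penalty, a long step along the lower segment lets it jump to the upper one. We show in Theorem~\ref{thm:lower} that progress is therefore limited to steps of order $\epsilon^{3/2}/\sqrt\delta$. This suggests moving the target as fast as the gaps between stationary values permit.

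\subsection{A Multilevel Algorithm}
The outer level doubles $\beta$. The inner level seeks a response with small $g$, which gives \eqref{dual} by \eqref{grads}. Let
\[
m_0=\max_{\X\times\Xb}(\|Ax\|+\|B\bar x\|),\quad
D\ge\max\big\{1,\,2m_0+\sqrt{2(c_{\max}-c_{\min})}\big\},\quad
\tau=\max\{1,\|A\|,\|B\|\}.
\]
In OPF, a valid $D$ follows from the voltage and generator limits. For $\beta\ge2$ and a tolerance $\epsilon\in(0,1]$, set
\begin{equation}\label{par}
\gamma=\frac{\epsilon}{\tau\sqrt\beta},\qquad\Lambda=D\sqrt\beta,\qquad\kappa=\frac\Lambda\gamma=\frac{\tau D\beta}{\epsilon}.
\end{equation}
The inner level works on integer scales $i$ with parameters
\[
(H_i,\sigma_i)=\begin{cases}(2^{-i}\gamma\Lambda,\ 0),&i\le0,\\[2pt]
\big(2^{-i^2}\gamma\Lambda,\ (1-2^{-i})\gamma/4\big),&i\ge0.\end{cases}
\]
The coarsest scale is $i_0=-\lceil\log_2\kappa\rceil$. The finest scale $I$ is the least $i\ge1$ with $H_i\le\gamma^2/4$. A call at scale $i$ starts from a response $p^\circ$ with target $w^\circ$ and value $v^\circ$. Its \emph{goal} is a response $p$ with
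\begin{equation}\label{goal}
v(p)+\sigma_i\|w(p)-w^\circ\|\le v^\circ-H_i .
\end{equation}
The call alternates between a fast search, which we call a sweep, and a call at the next finer scale. See Algorithms~\ref{alg:main} and~\ref{alg:desc}.

\begin{algorithm}[h]
\caption{A Multilevel Distributed Algorithm}\label{alg:main}
\begin{algorithmic}[1]
\FOR{$k=1,2,\dots$}
\STATE use \eqref{par} with $\beta=2^k$ and tolerance $\epsilon_k\in(0,1]$;
\STATE choose $(x^0,\bar x^0)\in\X\times\Xb$ and put $w^0=\sqrt\beta(Ax^0-B\bar x^0)$;
\STATE $p^0\gets\Query((x^0,\bar x^0,w^0),w^0)$ and $v^0\gets v(p^0)$;
\STATE run $\Descend(i_0,p^0)$, and stop all calls as soon as a response $p$, including $p^0$, satisfies
\begin{equation}\label{stop}
\|g(p)\|\le\gamma,\qquad v(p)\le v^0+\gamma\Lambda;
\end{equation}
\STATE take $(x^k,\bar x^k)$ from this response and set $y^k=\beta(Ax^k+B\bar x^k)$;
\ENDFOR
\end{algorithmic}
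\end{algorithm}

\begin{algorithm}[h]
\caption{$\Descend(i,p^\circ)$}\label{alg:desc}
\begin{algorithmic}[1]
\STATE if $i=I$, return $\Query\big(p^\circ,\,w^\circ-\gamma g(p^\circ)/\|g(p^\circ)\|\big)$;
\STATE $p\gets p^\circ$;
\LOOP
\STATE $p\gets\mathrm{Sweep}(p)$; if $p$ satisfies \eqref{goal}, return $p$;
\STATE $p\gets\Descend(i+1,p)$; if $p$ satisfies \eqref{goal}, return $p$;
\ENDLOOP
\end{algorithmic}
\end{algorithm}

Within a call at scale $i<I$, abbreviate $H=H_i$, $\eta=H_{i+1}$ and $\sigma=\sigma_{i+1}$. Define the \emph{merit} and its gradient by
\[
\phi(w,v)=v+\sigma\|w-w^\circ\|,\qquad\hat g=g+\sigma\frac{w-w^\circ}{\|w-w^\circ\|},
\]
with $0/0=0$, and write $\phi(p)=\phi(w(p),v(p))$. Let $W$ be the closed ball with center $0$ and radius $\rho=\Lambda$ if $i<0$, and with center $w^\circ$ and radius $\rho=2^{i+3}H_i/\gamma$ if $i\ge0$. Put $N=\rho^2/\eta$.

A sweep returns immediately when it produces a response satisfying \eqref{goal}. If it returns any other response, we call it \emph{blocked}. The two versions of the algorithm differ only in the sweep.

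\subsubsection*{Version A}
The coordinator keeps a finite list of pairs $(w,v)$ and a nonzero polynomial $P$ of least degree vanishing on the list. Each inner level starts with an empty list and $P=1$. Put $n=\deg P$, $b=\eta/(n+2)$ and $h=b/(16\sqrt H)$. The set of gaps predicted by $P$ is
\[
\mathcal G=\{(a,w)\in\R\times W:\ P(w,v)\ne0\text{ whenever }a<\phi(w,v)\le a+b\}.
\]
For each such set, fix one decomposition as in (G2), with $a$ as first coordinate. A sweep from $p$ has four steps.
\begin{enumerate}
\item Choose $w_1\in W$ with $\|w_1-w(p)\|\le h$ and $P(w_1,\cdot)\not\equiv0$. Choose $a_1\in\{\phi(p)+jb:1\le j\le n+1\}$ with $(a_1,w_1)\in\mathcal G$.
\item Let $Q$ be the cell containing $(a_1,w_1)$, let $\alpha\ge-\infty$ be the infimum of $a$ on $Q$, and put $a_*=\max\{\alpha+b/2,\,v^\circ-H\}$. If $a_*\ge a_1$, return $p$.
\item Follow the curve $(a,w(a))$ in $Q$ from $(a_1,w_1)$ down to $a=a_*$, where each free coordinate keeps its relative position between its two bounding functions. Subdivide the curve into as few arcs as possible, each with $w$-length at most $h$ and $a$-length at most $b/2$. Call the successive endpoints $(a_j,w_j)$, $1\le j\le J$.
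\item Set $p_0=p$. For $j=1,\dots,J$, do the following. If $\|g(p_{j-1})\|>3\sqrt H$, return the gradient step from $p_{j-1}$. Otherwise let $p_j=\Query(p_{j-1},w_j)$. If $P(w_j,v(p_j))\ne0$, add this pair to the list, recompute $P$, and restart the sweep from $p$. At the end, return whichever of $p$ and $p_J$ has the smaller merit.
\end{enumerate}

\subsubsection*{Version B}
Put $\ell=\rho N^{-1/3}$, $\zeta=\eta N^{-1/3}/8$ and $\theta=2\zeta/\ell$. A \emph{probe} from $p$ in a direction $u$ with $\|u\|\le1$ starts with $m=\lceil\ell/\sqrt\zeta\rceil$ and $p_0=p$. For $j=0,1,\dots$ it applies the first rule that fits.
\begin{enumerate}
\item If $\phi(p_j)\le\phi(p)-\zeta$, succeed with $p_j$.
\item If $\phi(p_j)>\phi(p)+\zeta$ or $j=m$, double $m$ and restart from $p_0$.
\item If $\|g(p_j)\|>3\sqrt\zeta$, succeed with the gradient step from $p_j$.
\item If $\langle\hat g(p_j),u\rangle>-\theta$, end with the \emph{cut} $\hat g(p_j)$.
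\item Otherwise let $p_{j+1}=\Query(p_j,\,w(p)+(j+1)\ell u/m)$.
\end{enumerate}
A sweep from $p$ runs the ellipsoid method on the direction, starting from the unit ball. If the center $u$ has $\|u\|>1$, it keeps the halfspace $\{u':\langle u,u'-u\rangle\le0\}$. Otherwise it probes along $u$. After a cut $\hat g$, it keeps $\{u':\langle\hat g,u'-u\rangle\le0\}$. After a success, it replaces $p$ by the new response and resets the ellipsoid. It returns $p$ after $\lceil2d(d+1)\ln(7N^{1/3})\rceil$ consecutive ellipsoid steps without a success.

\section{Convergence and Complexity}\label{sec:conv}
\begin{assumption}\label{ass}
(a) The costs $c_r$ are continuously differentiable, the sets $\X_r$ and $\Xb$ are nonempty and compact, and $\Xb$ is convex. (b) Each agent has an admissible solver. (c) The costs and the sets are semialgebraic.
\end{assumption}
Parts (a) and (b) are the hypotheses of \cite{ss}. For AC OPF with polynomial costs, part (c) is automatic, and $C$ depends only on the size of the network and the degree of the costs. In particular, $C$ does not depend on admittances, loads, limits or the penalty.

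The main estimate concerns a single inner level.
\begin{proposition}\label{prop}
Under Assumption~\ref{ass}, each inner level reaches \eqref{stop} within $C\kappa^{1/2}$ iterations in version A, and within $C\kappa^{2/3}\log\kappa$ iterations in version B.
\end{proposition}

Some statements below require a constant $\Delta$ such that the starting points satisfy
\begin{equation}\label{start}
c(x^0)+\tfrac{2^k}{2}\|Ax^0+B\bar x^0\|^2\le c_{\min}+\Delta\qquad\text{for every }k .
\end{equation}
A feasible start has this property. It also follows from the initialization hypothesis of \cite[Thm.~2]{ss}. Indeed, let $z^0=Ax^0+B\bar x^0$, and let $s^0$ and $\lambda$ be the slack and the safeguarded multiplier used there. The quantity assumed bounded there equals
\[
c(x^0)-\langle\lambda,z^0\rangle+\tfrac\beta2\|z^0\|^2+\tfrac\beta2\|z^0+s^0\|^2,
\]
and both $\lambda$ and $z^0$ range over compact sets.

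\subsection{Global Convergence}
The algorithm retains the asymptotic guarantees of \cite[Thm.~1]{ss}.
\begin{theorem}[Global Convergence]\label{thm:global}
Let Assumption~\ref{ass} hold and let $\epsilon_k\to0$. Then $\{(x^k,\bar x^k)\}$ has a limit point, and each limit point $(x^*,\bar x^*)$ is stationary for minimizing $\|Ax+B\bar x\|^2$ over $\X\times\Xb$. Under \eqref{start} it is feasible. If $y^*$ is a limit point of $y^k$ along the corresponding subsequence, then $(x^*,\bar x^*,y^*)$ is stationary for \eqref{prob}.
\end{theorem}

\subsection{Iteration Complexity}
\begin{theorem}[Iteration Complexity]\label{thm:main}
Let Assumption~\ref{ass} hold and let $\epsilon_k=\epsilon\in(0,1]$. With $\kappa_K=\tau D2^K/\epsilon$, the first $K$ outer iterations use at most $C\kappa_K^{1/2}$ queries in version A and $C\kappa_K^{2/3}\log\kappa_K$ in version B. Moreover:
\begin{enumerate}
\item Let $G=\max_\X\|\nabla c\|$. For arbitrary starting points, if $2^K\ge(G+1)/\epsilon^2$, then iterate $K$ is $\epsilon$-stationary or is an $\epsilon$-certificate of local infeasibility.
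\item Under \eqref{start}, if $2^K\ge2(\Delta+\epsilon D)/\epsilon^2$, then iterate $K$ is $\epsilon$-stationary.
\item If $\|y^k\|\le\bar y$ as long as no $\epsilon$-stationary iterate has appeared, then one appears at an index $K$ with $2^K\le2\max\{1,\bar y/\epsilon\}$.
\end{enumerate}
The total numbers of iterations are therefore as follows.
\begin{center}
\begin{tabular}{l|cc}
&Version A&Version B\\\hline
Parts 1 and 2&$\Oh(\epsilon^{-3/2})$&$\Oh(\epsilon^{-2}\log\epsilon^{-1})$\\
Part 3&$\Oh(\epsilon^{-1})$&$\Oh(\epsilon^{-4/3}\log\epsilon^{-1})$
\end{tabular}
\end{center}
\end{theorem}
Parts 2 and 3 correspond to the bounds $\Oh(\epsilon^{-4})$ and $\Oh(\epsilon^{-3})$ in \cite{ss}. As there, the multiplier hypothesis concerns the iterates of the algorithm being analyzed.

Call a method \emph{solver-based} if it obtains new regional points only through subproblems \eqref{sub}. That is, each warm start and each regional point in its output is the initial point or an earlier answer of the solver. It may choose $\xi$, $\mu$ and the final $(\bar x,y)$ in any way, even randomly or with knowledge of the instance. Algorithm~\ref{alg:main} with a fixed starting point is solver-based, and so is the two-level ADMM.

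\begin{theorem}[Lower Bound]\label{thm:lower}
For the instance of Section~\ref{sec:ex}, there is an admissible solver for agent 1 that every solver-based method must call at least $\sqrt\delta\,\epsilon^{-3/2}/7$ times to produce an $\epsilon$-stationary point.
\end{theorem}

We add four remarks.
\begin{enumerate}
\item The instances in Theorem~\ref{thm:lower} have a fixed format, and $D,\tau,G,\Delta$ can be bounded by absolute constants. Taking $\delta=1$ shows that the exponent $3/2$ in part 2 is optimal. Taking $\delta=\epsilon$ gives the lower bound $\epsilon^{-1}/7$. In that case $\Delta=5\epsilon$, and \eqref{feas} below gives $\|y^k\|\le2(5+D)$ whenever the mismatch exceeds $\epsilon$. So the exponent in part 3 is optimal too. These instances are not power networks; optimality refers to the class in Assumption~\ref{ass}.
\item We do not bound $C$ by a polynomial in the network size. The estimate in \cite{ss} has no such factor and may be smaller at moderate accuracy. Alternating iterations of the two algorithms attains the better bound within a factor of two.
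\item Both versions use a coordinator and exact arithmetic, whereas the updates in \cite{ss} need only messages between neighbors.
\item Version A uses polynomial interpolation and cylindrical decomposition, and its purpose is to identify the optimal exponent. Version B needs only vector operations and ellipsoid updates of cost $\Oh(d^2)$. Neither version needs to know $C$.
\end{enumerate}

\section{Conclusion}\label{sec:concl}
On a fixed network, the polynomial structure of AC OPF reduces the number of regional solves from $\Oh(\epsilon^{-4})$ to $\Oh(\epsilon^{-3/2})$ without a stronger solver or a constraint qualification. This order is optimal for solver-based methods on semialgebraic problems. Our results are theoretical, and we report no numerical experiments. It remains open whether a coordinator as simple as that of version B can attain the optimal exponent, and whether the lower bound can be realized by a power network.

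\begin{thebibliography}{99}
\bibitem{erseghe} T. Erseghe, ``Distributed optimal power flow using ADMM,'' \emph{IEEE Trans. Power Syst.}, vol.~29, 2014.
\bibitem{mhanna} S. Mhanna, G. Verbi\v c, and A. C. Chapman, ``Adaptive ADMM for distributed AC optimal power flow,'' \emph{IEEE Trans. Power Syst.}, vol.~34, 2019.
\bibitem{aladin} A. Engelmann, Y. Jiang, T. M\"uhlpfordt, B. Houska, and T. Faulwasser, ``Toward distributed OPF using ALADIN,'' \emph{IEEE Trans. Power Syst.}, vol.~34, 2019.
\bibitem{ss} K. Sun and X. A. Sun, ``A two-level ADMM algorithm for AC OPF with global convergence guarantees,'' \emph{IEEE Trans. Power Syst.}, vol.~36, 2021, arXiv:2008.12139.
\bibitem{ss2} K. Sun and X. A. Sun, ``A two-level distributed algorithm for nonconvex constrained optimization,'' arXiv:1902.07654.
\bibitem{jacobi} A. Subramanyam, Y. Kim, M. Schanen, F. Pacaud, and M. Anitescu, ``A globally convergent distributed Jacobi scheme for block-structured nonconvex constrained optimization problems,'' arXiv:2112.09027.
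\bibitem{dd} K. Sun and X. A. Sun, ``Dual descent ALM and ADMM,'' arXiv:2109.13214.
\bibitem{pan} Z. Pan, ``Parallelizable interior-point ADMM for block-structured nonconvex programs,'' arXiv:2611.20483.
\bibitem{bm} S. Bubeck and D. Mikulincer, ``How to trap a gradient flow,'' arXiv:2001.02968.
\bibitem{kurdyka} K. Kurdyka, ``On gradients of functions definable in o-minimal structures,'' \emph{Ann. Inst. Fourier}, vol.~48, 1998.
\bibitem{josz} C. Josz, ``Global convergence of the gradient method for functions definable in o-minimal structures,'' arXiv:2303.03534.
\bibitem{cs} E. Chzhen and S. Schechtman, ``On convergence rates of subgradient descent on semialgebraic functions,'' arXiv:2604.17060.
\bibitem{yomdin} Y. Yomdin, ``The geometry of critical and near-critical values of differentiable mappings,'' \emph{Math. Ann.}, vol.~264, 1983.
\bibitem{ioffe} A. D. Ioffe, ``A Sard theorem for tame set-valued mappings,'' arXiv:math/0607697.
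\bibitem{davis} D. Davis, D. Drusvyatskiy, Y. T. Lee, S. Padmanabhan, and G. Ye, ``A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions,'' arXiv:2112.06969.
\bibitem{ekeland} I. Ekeland, ``On the variational principle,'' \emph{J. Math. Anal. Appl.}, vol.~47, 1974.
\bibitem{az} Z. Allen-Zhu, ``How to make the gradients small stochastically: Even faster convex and nonconvex SGD,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{rw} R. T. Rockafellar and R. J.-B. Wets, \emph{Variational Analysis}. Springer, 1998.
\bibitem{bpr} S. Basu, R. Pollack, and M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed. Springer, 2006.
\bibitem{vdd} L. van den Dries, \emph{Tame Topology and O-minimal Structures}. Cambridge Univ. Press, 1998.
\bibitem{bdls} J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota, ``Clarke subgradients of stratifiable functions,'' \emph{SIAM J. Optim.}, vol.~18, 2007.
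\bibitem{bgt} R. G. Bland, D. Goldfarb, and M. J. Todd, ``The ellipsoid method: A survey,'' \emph{Oper. Res.}, vol.~29, 1981.
\end{thebibliography}

\section*{Appendix}
\subsection{Proof of Proposition~\ref{prop}}
Fix one inner level, and consider its execution until \eqref{stop} first holds. We establish two general lemmas, analyze each sweep, and then sum over the scales.

\begin{lemma}\label{lem:chain}
The set of responses has bounded format, and the following hold.
\begin{itemize}
\item[(a)] Along a semialgebraic curve of responses, $v'=\langle g,w'\rangle$ and $\phi'=\langle\hat g,w'\rangle$ at all but finitely many parameters.
\item[(b)] The responses with a given target have finitely many values. A nonzero polynomial $P^*$ of degree at most $C$ vanishes at $(w(p),v(p))$ for every response $p$.
\end{itemize}
\end{lemma}
\begin{proof}
Gradients and general normal cones have first-order definitions, so (G1) gives the first claim.

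After finitely many parameters are removed, a semialgebraic curve is $C^1$, and on each remaining interval $x$ and $\bar x$ stay in single manifolds of (G4). Hence $\langle\nabla_x\Phi,x'\rangle=\langle\nabla_{\bar x}\Phi,\bar x'\rangle=0$, and the chain rule gives $v'=\langle g,w'\rangle$. The parameters with $w=w^\circ$ form finitely many points and intervals, and $w'=0$ inside those intervals. This gives the formula for $\phi'$.

For fixed $w$, the set of values is semialgebraic. If it were infinite, it would contain an interval. Then (G3) would give a curve of responses parametrized by $v$, and (a) would yield $1=v'=0$. So the set of pairs $(w(p),v(p))$ has finite fibers and empty interior, and (G2) supplies $P^*$.
\end{proof}

An \emph{incumbent} of a call is a value of the variable $p$ in Algorithm~\ref{alg:desc} that does not satisfy \eqref{goal}.

\begin{lemma}\label{lem:calls}
Every call has $v^\circ\le v^0$. A call that returns meets its goal, and the call at scale $i_0$ cannot return. In a call at scale $i<I$:
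\begin{itemize}
\item[(a)] If a generated response $p$ has $\phi(p)\le v^\circ+\eta$ and fails \eqref{stop}, then $p'=\Query(p,w(p)+e)$ satisfies
\begin{align}
\phi(p')&\le\phi(p)+2\|g(p)\|\|e\|+\tfrac12\|e\|^2,\label{rise}\\
\phi(p')&\le\phi(p)-\tfrac14\|g(p)\|^2\qquad\text{if }e=-g(p).\label{fall}
\end{align}
\item[(b)] A blocked sweep does not increase $\phi$, and a completed call at scale $i+1$ lowers $\phi$ by at least $\eta$. Thus every incumbent has $\phi(p)\le v^\circ$.
\item[(c)] A response with $\phi(p)\le v^\circ$ that fails \eqref{goal} has $\phi(p)>v^\circ-H$ and $w(p)\in W$.
\end{itemize}
\end{lemma}
\begin{proof}
By the choice of $w^0$ and \eqref{split},
\begin{equation}\label{v0}
v^0\le c(x^0)+\tfrac\beta2\|Ax^0+B\bar x^0\|^2\le c_{\max}+\tfrac\beta2m_0^2 .
\end{equation}
Hence $\sqrt{2(v^0-c_{\min})}\le\sqrt\beta(D-m_0)$. By \eqref{split}, each response with $v\le v^0$ has $\|g\|\le\sqrt\beta(D-m_0)$, and therefore $\|w\|\le\Lambda$. Also $v^0-c_{\min}<\Lambda^2\le H_{i_0}$, so the goal at scale $i_0$ cannot be met.

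We argue by induction along the execution. Suppose a call has $v^\circ\le v^0$. If $i=I$, then $\|g(p^\circ)\|>\gamma$, and \eqref{upper} shows that the query lowers $v$ by at least $\gamma^2/2\ge\sigma_I\gamma+H_I$. So it meets its goal. At the other scales the goal is tested explicitly.

For (a), note that $\sigma\le\|g(p)\|/4$. Indeed, $\sigma=0$ if $i<0$. If $i\ge0$, then $v(p)\le v^0+\eta\le v^0+\gamma\Lambda$, so $\|g(p)\|>\gamma\ge4\sigma$. Both inequalities now follow from \eqref{upper} and the triangle inequality.

For (b), the claim about sweeps holds by construction in version A. In version B each success lowers $\phi$ by at least $\zeta$; for rule 3 this follows from \eqref{fall}, because rule 2 did not apply and $\zeta\le\eta$ by \eqref{N} below. If a call at scale $i+1$ leads from $p$ to $p'$, its goal reads $v(p')+\sigma\|w(p')-w(p)\|\le v(p)-\eta$. The triangle inequality gives $\phi(p')\le\phi(p)-\eta$. Finally, each new call starts at an incumbent, whose value is at most $\phi(p)\le v^\circ\le v^0$. This closes the induction.

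For (c), failure of \eqref{goal} gives $\phi(p)-(\sigma_{i+1}-\sigma_i)\|w(p)-w^\circ\|>v^\circ-H$. Thus $\phi(p)>v^\circ-H$. For $i\ge0$ it also gives $\|w(p)-w^\circ\|<H/(\sigma_{i+1}-\sigma_i)=\rho$. For $i<0$ we have already shown $\|w(p)\|\le\Lambda$.
\end{proof}

Direct substitution in the definitions gives
\begin{equation}\label{N}
\Big(\frac H\eta,\,N\Big)=\begin{cases}(2,\ 2^{i+1}\kappa),&i_0\le i<0,\\
(2^{2i+1},\ 2^{4i+7-i^2}\kappa),&0\le i<I,\end{cases}
\qquad\text{so that}\qquad1\le N\le2^{11}\kappa .
\end{equation}
A \emph{chain} is a sequence of blocked sweeps with the same $(\phi,W,\eta)$, each starting at a merit at least $\eta$ below the merit returned by its predecessor.

\begin{lemma}\label{lem:A}
In version A, a sweep is well defined and uses at most $C(H/\eta)N^{1/2}$ queries. A chain has at most $C$ members.
\end{lemma}
\begin{proof}
\emph{Changes of $P$.} Since $P^*$ vanishes on the list, $n\le\deg P^*\le C$. Consider the vector space of polynomials of degree at most $\deg P^*$ that vanish on the list. Each added pair removes the current $P$ from this space and so lowers its dimension. Therefore $P$ changes at most $C$ times during the inner level. By (G1) and (G2), each set $\mathcal G$ has at most $C$ cells.

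\emph{Number of queries.} We have $w(p)\in W$ by Lemma~\ref{lem:calls}, and the points with $P(w,\cdot)\not\equiv0$ are dense in $W$. Thus $w_1$ exists. The polynomial $P(w_1,\cdot)$ has at most $n$ roots, so one of the $n+1$ disjoint candidate intervals contains the merit of no root. Thus $a_1$ exists, and
\begin{equation}\label{a1}
\phi(p)+b\le a_1\le\phi(p)+\eta-b .
\end{equation}
If step 3 is reached, then $\alpha<a_*<a_1$, so $[a_*,a_1]$ lies in the projection of $Q$. The bounding functions of the $w$-coordinates are finite because $W$ is bounded. The curve is therefore continuous and has bounded format. By (G3), its $w$-length is at most $C\rho$. Since $a_1-a_*\le2H$ and $b\ge\eta/C$,
\[
J\le2+C\rho/h+4H/b\le C\big(\rho\sqrt H/\eta+H/\eta\big)\le C(H/\eta)N^{1/2}.
\]
There are at most $C$ restarts, which proves the query bound.

\emph{The solver stays below the gap.} We claim that $\phi(p_j)\le a_j$ for each $j\ge1$ that causes no restart. By \eqref{rise}, each query along the curve raises the merit by at most $6\sqrt Hh+h^2/2\le b/2$. For $j=1$ the claim follows from \eqref{a1}. For $j>1$, induction gives
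\[
\phi(p_j)\le a_{j-1}+b/2\le a_j+b .
\]
If there is no restart, then $P(w_j,v(p_j))=0$. Since $(a_j,w_j)\in\mathcal G$, the merit cannot lie in $(a_j,a_j+b]$, and the claim follows. In particular, all warm starts have merit at most $a_1\le v^\circ+\eta$, as Lemma~\ref{lem:calls}(a) requires.

\emph{Chains.} By \eqref{fall}, a gradient step in step 4 yields merit at most $v^\circ+\eta-9H/4\le v^\circ-H$, so it meets the goal. Reaching the end of the curve with $a_*=v^\circ-H$ also meets the goal. A return in step 2 has $a_*>\phi(p)>v^\circ-H$, so there $a_*=\alpha+b/2$. Hence every blocked sweep returns merit at most $\alpha+b/2$, where $\alpha$ belongs to the last cell $Q$ it used.

Every later member of the chain starts at merit at most $\alpha+b/2-\eta$. If it uses the same $P$, then \eqref{a1} gives $a_1\le\alpha-b/2$, so it cannot use $Q$. Distinct members thus end with distinct pairs $(P,Q)$, and there are at most $C$ such pairs.
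\end{proof}

\begin{lemma}\label{lem:B}
In version B, a sweep uses at most $C(H/\eta)N^{2/3}\log(2N)$ queries. A chain has at most $C$ members.
\end{lemma}
\begin{proof}
The parameters satisfy
\begin{equation}\label{ids}
\ell/\sqrt\zeta=\sqrt8N^{1/3},\qquad\ell\sqrt\zeta=\eta/\sqrt8,\qquad\theta\rho=\eta/4,\qquad\zeta\le\eta/8 .
\end{equation}

\emph{One probe.} Let $\Gamma$ be the set of pairs $(s,\phi(q))$ such that $s\in[0,1]$, $q$ is a response with target $w(p)+s\ell u$, and $\langle\hat g(q),u\rangle\le-\theta$. It has bounded format and finite fibers over $s$. By (G2), it consists of at most $C_1\le C$ cells, each a point or the graph of a continuous function on an interval. Selecting responses along such a graph and applying Lemma~\ref{lem:chain}(a) shows that its slope is at most $-\theta\ell=-2\zeta$, except at finitely many points.

Suppose rule 5 applied to $p_0,\dots,p_{j-1}$. Then $(t/m,\phi(p_t))\in\Gamma$ for $t<j$. By \eqref{rise} and $m\ge\ell/\sqrt\zeta$, any single step raises $\phi$ by at most $7\sqrt\zeta\ell/m$. Starting at index $0$, pass to the last index below $j$ that lies on the same cell, take one further step, and repeat until $j$ is reached. No cell is used twice, so there are at most $C_1$ further steps. Between two indices $t\le t'$ on one cell, $\phi$ falls by at least $2\zeta(t'-t)/m$. Therefore
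\[
\phi(p_j)\le\phi(p)-2\zeta\frac{j-C_1}{m}+\frac{7C_1\sqrt\zeta\ell}{m}.
\]
Once $m\ge9C_1\ell/\sqrt\zeta$, the right side is at most $\phi(p)+\zeta-2\zeta j/m$. Then rule 2 never applies, since rule 1 takes precedence at $j=m$. Including the doublings, a probe uses at most $CN^{1/3}$ queries.

Each success lowers $\phi$ by at least $\zeta$. By Lemma~\ref{lem:calls}(c), a sweep has at most $1+H/\zeta\le C(H/\eta)N^{1/3}$ successes. Each run of the ellipsoid method makes at most $C\log(2N)$ probes. This proves the query bound.

\emph{A blocked sweep.} Consider its last run of the ellipsoid method. Every cut has norm at most $\frac54\cdot3\sqrt\zeta\le4\sqrt\zeta$, because $\sigma\le\|g\|/4$ as in the proof of Lemma~\ref{lem:calls}(a). We claim that some convex combination of the cuts has norm at most $4\theta$.

Otherwise there is a unit vector $u^*$ with $\langle\hat g,u^*\rangle\le-4\theta$ for all cuts. Consider the ball with center $u^*/2$ and radius $N^{-1/3}/6\le\theta/(4\sqrt\zeta)$. It lies in the unit ball, and its points satisfy $\langle\hat g,u'\rangle\le-\theta$ for all cuts. Hence no part of it is ever discarded. But each step multiplies the volume of the ellipsoid by at most $e^{-1/(2d+2)}$ \cite{bgt}. The final volume is thus at most that of a ball of radius $N^{-1/3}/7$, a contradiction.

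\emph{Chains.} Let $E$ be the set of numbers $a$ for which there are $w\in W$, responses $q_0,\dots,q_d$ and convex weights $\lambda_0,\dots,\lambda_d$ with
\[
\|w(q_l)-w\|\le\ell,\qquad|\phi(q_l)-a|\le\zeta,\qquad\|\hat g(q_l)\|\le4\sqrt\zeta,\qquad\Big\|\sum_l\lambda_l\hat g(q_l)\Big\|\le4\theta .
\]
By the claim, Carath\'eodory's theorem and Lemma~\ref{lem:calls}(c), the merit returned by a blocked sweep lies in $E$. The set $E$ is the same for all members of a chain. It has bounded format, and hence at most $C$ components.

Use (G3) to select $w,q_l,\lambda_l$ as functions of $a\in E$. By Lemma~\ref{lem:chain}(a), at all but finitely many $a$,
\[
1=\Big\langle\sum_l\lambda_l\hat g(q_l),w'\Big\rangle+\sum_l\lambda_l\big\langle\hat g(q_l),(w(q_l)-w)'\big\rangle-\sum_l\lambda_l\big(\phi(q_l)-a\big)' .
\]
Integrate over $E$, and apply (G3) to the maps $w$, $w(q_l)-w$ and $\phi(q_l)-a$. By \eqref{ids}, the measure of $E$ is at most
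\[
C(\theta\rho+\sqrt\zeta\ell+\zeta)\le C\eta .
\]
The merits returned along a chain are points of $E$ at least $\eta$ apart. Since $E$ has at most $C$ components, there are at most $C$ of them.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Let $n_i$ be the number of calls at scale $i$, so that $n_{i_0}=1$. The number of blocked sweeps at scale $i$ is $n_{i+1}$. Each call contains at most one other sweep, so scale $i$ has at most $n_i+n_{i+1}$ sweeps.

If $i<0$, then $\phi=v$, $W$ and $\eta$ are the same for all calls at scale $i$. By Lemma~\ref{lem:calls} and \eqref{goal}, the value $v$ never increases along the successive incumbents at negative scales. After a blocked sweep at scale $i$, it falls by at least $\eta$ before the next sweep at that scale. Thus all blocked sweeps at scale $i$ form a single chain, and $n_{i+1}\le C$.

If $i\ge0$, the blocked sweeps within each call form a chain. Hence $n_{i+1}\le Cn_i$, and $n_i\le C^{i+1}$.

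Let $\nu=1/2$ in version A and $\nu=2/3$ in version B. By Lemmas~\ref{lem:A} and~\ref{lem:B} and \eqref{N}, the number of queries in all sweeps is at most
\[
\sum_{i<0}C(2^{i+1}\kappa)^\nu+\sum_{i\ge0}C^{i+2}\,2^{2i+1}\big(2^{4i+7-i^2}\kappa\big)^\nu,
\]
times $\log\kappa$ in version B. The first series is geometric, and the second converges because of the factor $2^{-\nu i^2}$. Their sum is at most $C\kappa^\nu$. Since $N\ge1$, the term $i=I-1$ also bounds the $n_I$ queries at the finest scale. The initial query adds one.

The execution is therefore finite. The call at scale $i_0$ cannot return, so the inner level ends with \eqref{stop}.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:global} and~\ref{thm:main}}
Write $z^k=Ax^k+B\bar x^k$. By \eqref{grads} and \eqref{stop}, iterate $k$ satisfies \eqref{dual} with tolerance $\tau\sqrt\beta\gamma=\epsilon_k$. Under \eqref{start}, equations \eqref{split}, \eqref{stop} and \eqref{v0} also give
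\begin{equation}\label{feas}
2^k\|z^k\|^2\le2(\Delta+\gamma\Lambda)\le2(\Delta+\epsilon_kD).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Limit points exist by compactness. Divide the relations in \eqref{dual} by $2^k$, and pass to the limit along a convergent subsequence. Normal cone mappings have closed graphs, so $0\in A^\top z^*+N_\X(x^*)$ and $0\in B^\top z^*+N_{\Xb}(\bar x^*)$, where $z^*=Ax^*+B\bar x^*$. Under \eqref{start}, inequality \eqref{feas} gives $z^*=0$. If $y^k\to y^*$ along a further subsequence, then $z^k=2^{-k}y^k\to0$, and the limit of \eqref{dual} gives stationarity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The query bounds follow by summing Proposition~\ref{prop} over $k\le K$. Since \eqref{dual} always holds, iterate $k$ is $\epsilon$-stationary unless $\|z^k\|>\epsilon$.

For part 1, suppose $\|z^K\|>\epsilon$. Remove $\nabla c$ from \eqref{dual} and divide by $\|y^K\|>2^K\epsilon$. Both distances become at most $(G+\epsilon)/(2^K\epsilon)\le\epsilon$, which is the certificate. Part 2 follows from \eqref{feas}. For part 3, each iterate before the first $\epsilon$-stationary one has $\epsilon<\|z^k\|\le2^{-k}\bar y$, so $2^k<\bar y/\epsilon$.

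The least suitable $K$ thus has $\kappa_K=\Oh(\epsilon^{-3})$ in parts 1 and 2, and $\kappa_K=\Oh(\epsilon^{-2})$ in part 3. This gives the table.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
We first locate the $\epsilon$-stationary points. At such a point, $\|(s,t)-x^2\|\le\sqrt2\epsilon$. This excludes the side segments. It also places $x^2$ in the relative interior of $\X_2$, and $\bar x$ is interior to $\Xb$. Let $y_1$ and $y_2$ be the multipliers of the first coordinate in the two coupling constraints. Then \eqref{dual} gives $|y_2|\le\epsilon$ and $|y_1+y_2|\le\epsilon$, so $|y_1|\le2\epsilon$.

The vector $e=(1,0,-a)$ is a feasible direction on the lower segment if $s<1$, and $e=(-1,0,-a)$ is one on the upper segment if $s>0$. The segments are disjoint, so every normal vector has nonpositive inner product with $e$. Each dual residual of agent 1 then has inner product at most $-a+|y_1|\le-2\epsilon$ with $e$. Since $\|e\|<2$, this contradicts \eqref{dual}. Hence $x^1$ must be $(1,0,-a)$ or $(0,0,a)$.

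We now define the solver. Its objective is $F=\pi+\xi_1s+\xi_2t+\frac\mu2(s^2+t^2)$. Put
\[
\mu_0=\frac{\delta}{2\epsilon^2},\qquad h=\sqrt{\frac{6a}{\mu_0}}=\sqrt{\frac{48\epsilon^3}{\delta}} .
\]
Let $\bar s$ be the largest $s$-coordinate of a point obtained so far on the lower segment; initially $\bar s=0$. The solver always returns a minimizer of $F$ on one segment. Such a point is stationary on $\X_1$, so only the inequality in \eqref{oracle} needs checking.

\emph{Case 1: $\mu\le\mu_0$, or the warm start is on a side segment.} Return a minimizer over the two side segments. This is admissible from a side segment. From another warm start $(s,0,\pi)$, move to the side point with the same $s$ and with $\xi_2t\le0$. Since $\pi\ge-a$, this changes $F$ by at most $-\delta+2\mu\epsilon^2\le0$.

In the remaining cases, $\mu>\mu_0$ and the warm start has $t=0$. Let $F_-$ and $F_+$ be the restrictions of $F$ to the lower and upper segments, viewed as functions of $s$. Their minimizers $s_-$ and $s_+$ are the projections of $(-\xi_1+a)/\mu$ and $(-\xi_1-a)/\mu$ onto $[0,1]$. Note that $0\le F_+-F_-\le3a$.

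\emph{Case 2: $s_-\le\bar s+h$.} Return the lower minimizer. It minimizes $F$ over both segments, so it is admissible.

\emph{Case 3: $s_->\bar s+h$.} Return the upper minimizer. This is admissible from the upper segment. A warm start on the lower segment has coordinate $\hat s\le\bar s$, and strong convexity gives
\[
F_-(\hat s)\ge F_-(s_-)+\tfrac{\mu_0}2h^2=F_-(s_-)+3a\ge F_+(s_-)\ge F_+(s_+).
\]
Moreover $h<s_-\le1$, so $s_+\ge s_--2a/\mu_0>h-h^2/3>0$.

The solver therefore never returns $(0,0,a)$, and each call increases $\bar s$ by at most $h$. Obtaining $(1,0,-a)$ requires at least $1/h\ge\sqrt\delta\,\epsilon^{-3/2}/7$ calls.
\end{proof}

\end{document}
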